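# Exact Parallel SGD for Matrix Factorization Beyond Interchangeability

Claude

*Autonomous unpublished manuscript*

We determine how far stochastic gradient descent (SGD) for matrix factorization can be parallelized without changing its output. Existing exact methods, such as DSGD, run two steps concurrently only if they share neither a row nor a column. An epoch then takes at least $\Delta$ sequential steps, where $\Delta$ is the largest number of entries in a row or column. We show that squared loss is not subject to this limit. For fixed rank and every training sequence, the optimal arithmetic depth is, up to a constant factor, the logarithm of a weighted count of time-ordered walks, and it is attained with linear work. We then evaluate this count for every sparsity pattern. Up to an additive logarithmic term, the depth is governed by the spectral radius of the pattern under sampling with replacement, and by a "trail radius" under sampling without replacement. A random epoch over $N$ entries thus always has expected depth $O(\sqrt N)$. The depth of the best order is given by an entropy formula, which lies within a logarithmic factor of the arboricity. For every non-quadratic loss with a rational derivative, depth $\Delta$ is necessary.

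## 1. Introduction

Each step of SGD starts from the result of the previous one, and so the algorithm appears to be sequential. Gemulla et al. [3] observed that, in matrix factorization, training points in different rows and columns are *interchangeable*. Their DSGD algorithm processes such points concurrently and returns exactly what sequential SGD would return on some training sequence. Exactness is valuable because guarantees for the sequential process carry over to the parallel one.

The price is that the points of any one row or column are processed one at a time. If the matrix has $N$ training points, of which $\Delta$ lie in a single row, then the speedup is at most $N/\Delta$, however the matrix is blocked. In this paper, we ask whether this limit belongs to SGD or only to interchangeability. That is, if arbitrary arithmetic is allowed, how many sequential operations does an exact epoch require?

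The starting point is that, under squared loss, the update of a factor is affine in that factor and quadratic in its partner. Dependencies that stay within one row or column can therefore be resolved by a parallel prefix computation, or *scan*. Dependencies that keep switching between rows and columns raise the algebraic degree exponentially, and no algorithm can remove them. We show that this accounting is tight.

We prove four results.

1. For every training sequence $\omega$, we define an integer $P(\omega)$ by a linear recursion. At rank $r$, the optimal depth lies between $\log P(\omega)$ and $O(\log(2r)\log P(\omega))$. The upper bound uses $O(r^3)$ operations per SGD step.
2. For a random epoch on any sparsity pattern, we determine the expectation of $\log P$ up to a constant factor and an additive $O(\log N)$, both with and without replacement.
3. We determine the minimum of $\log P$ over all orders within a factor of 13. A near-optimal order consists of strata that are unions of disjoint stars.
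4. For all other losses with rational derivative, we show that interchangeability already attains the optimal order of depth.

Sec. 2 gives an example and reviews earlier work. Sec. 3 defines the model and proves the lower bound, and Sec. 4 gives the matching algorithm. We analyze random and optimal training sequences in Sec. 5, treat other losses in Sec. 6, and discuss limitations in Sec. 7.

## 2. Example and Prior Work

Suppose that each of $n$ customers has rated each of $m$ items, where $m\le n$. Every item is involved in $n$ steps per epoch. A method based on interchangeability thus needs $n$ sequential steps and can keep only $m$ processors busy. Table 1 compares this with the optimal depth. For $m=100$ and $n=10^6$, we have $\Delta=10^6$, whereas the parameters for random sampling are at most $10^4$ and the parameter for the best order is below $1500$.

**Table 1: Order of the depth of one epoch (squared loss, fixed rank)**

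| Pattern | Interchangeability, best order | With replacement | Without replacement | Best order |
|---|---|---|---|---|
| Arbitrary | $\Delta$ | $\rho$ (\*) | $\tau$ (\*) | $\eta$ |
| Dense, $2\le m\le n$ | $n$ | $\sqrt{mn}$ | $\sqrt{mn}$ | $m\log(1+n/m)$ |
| Single row, $n\ge2$ | $n$ | $\sqrt n$ | $\log n$ | $\log n$ |

(\*) Up to an additive $O(\log N)$. The parameters $\rho$, $\tau$, and $\eta$ are defined in Sec. 5.

Conflict-free methods for matrix factorization include DSGD [3], Jellyfish [13], and NOMAD [17]. Cyclades [12] reproduces SGD on a random training sequence. In our setting, it guarantees near-linear speedup on up to $N/\Delta$ processors, ignoring logarithms. All of these methods execute conflicting steps one after another. For fixed rank, our results raise the number of usable processors to order $N/(\rho+\log N)$, which is $\Omega(\sqrt N)$ for every pattern.

Scans for affine recurrences are classical [9]. They have been applied to SGD for linear least squares by Maleki et al. [10], to SGD for quadratic subproblems by Jambulapati et al. [7], and to the delta rule by Yang et al. [16]. In those settings, the iteration is affine in the entire parameter. Matrix factorization has a cubic iteration, and the coefficients of one scan are outputs of other scans.

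Our lower bounds use the degree argument of Kung [8]. The general-purpose converse, due to Valiant et al. [15], turns a circuit of size $S$ for a polynomial of degree $P$ into one of depth $O(\log P\log(SP))$ and size polynomial in $SP$. Here $P$ is exponential in the depth that we seek, so this conversion gives neither optimal depth nor linear work. We instead use the alphabetic trees of Gilbert and Moore [4] to build scans whose inputs arrive at different times. Such scans are also studied in adder design [6].

The combinatorial part of the paper concerns increasing trails in edge-ordered graphs. Graham and Kleitman [5] showed that every ordering contains such a trail of length at least the average degree. Roditty et al. [14] used star forests to construct orderings without long increasing paths. Angel et al. [1] found the asymptotic length of the longest increasing trail in randomly ordered complete graphs and random graphs. We need to treat arbitrary bipartite graphs, and to control the number of trails as well as their length.

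## 3. The Depth of SGD

### 3.1. Preliminaries

We view the training set $Z$ as a bipartite graph. Its vertex set $U$ consists of the rows and columns of the input matrix $\boldsymbol V$, and its $N\ge1$ edges are the training points. We assume that no vertex is isolated, so that $|U|\le 2N$. The largest number of edges at a vertex is $\Delta$. A *trail* is a walk without repeated edges. Logarithms are to base 2.

Each vertex $u$ has a factor $x_u\in\mathbb R^r$. The local loss at $z=uv$ is

$$
L_z=(\boldsymbol V_z-x_u^{\mathrm T}x_v)^2+\lambda_u\|x_u\|^2+\lambda_v\|x_v\|^2
$$

for constants $\lambda_u\ge0$. This form covers the losses $L_{\text{NZSL}}$, $L_{\text{L2}}$, and $L_{\text{NZL2}}$ of [3, App. C].

A *training sequence* is a nonempty sequence $\omega=(z_1,\ldots,z_T)$ of edges. We absorb constant factors into the step sizes $\epsilon_t$. If $z_t=uv$, then step $t$ performs

$$
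x_u\leftarrow\bigl[(1-\epsilon_t\lambda_u)\boldsymbol I-\epsilon_t x_vx_v^{\mathrm T}\bigr]x_u+\epsilon_t\boldsymbol V_{z_t}x_v \tag{1}
$$

together with the same update with $u$ and $v$ exchanged. As in [3, Alg. 1], both updates use the old values.

An *arithmetic circuit* uses real constants and binary gates $+,-,\times,\div$. Its *size* is its number of gates, and its *depth* is the largest number of gates on a path.

**Definition 1.** *The depth $D(\omega)$ is the least depth of a circuit that takes the initial factors, matrix entries, and step sizes as inputs, and that outputs the final factors of SGD on $\omega$ as rational functions of these inputs.*

The circuit may depend on $\omega$, and we do not charge for constructing it. The training sequences that we consider do not depend on the iterates, so their schedules can be prepared in advance.

The *degree* of a rational function in lowest terms is the larger of the total degrees of its numerator and denominator.

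**Lemma 1** (Kung [8]). *Every output of a circuit of depth $k$ has degree at most $2^k$.*

*Proof.* Inputs and constants have degree at most 1. The degree of a sum, difference, product, or quotient is at most the sum of the degrees of its operands. □

### 3.2. Degrees and Chains

Set $p_0(u)=1$ for all $u$. If $z_t=uv$, set

$$
p_t(u)=p_{t-1}(u)+2p_{t-1}(v),\qquad p_t(v)=p_{t-1}(v)+2p_{t-1}(u), \tag{2}
$$

and leave the other values unchanged. Define $P(\omega)=\max_u p_T(u)$.

These numbers count dependencies. A *chain* of length $k\ge0$ is a walk $u_0,\ldots,u_k$ together with times $t_1<\cdots<t_k$ such that $z_{t_i}=u_{i-1}u_i$. Separating the chains that use time $t$ from those that do not, we find by induction that

$$
p_t(u)=\sum_{k\ge0}2^k\,\#\{\text{chains of length $k$ that end at $u$ and use only times}\le t\}. \tag{3}
$$

**Theorem 1.** *Every training sequence satisfies $D(\omega)\ge\log P(\omega)$. The bound holds even if the circuit is specialized to a fixed matrix and fixed positive step sizes.*

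*Proof.* Fix the matrix and positive step sizes. Initialize every factor to $\xi\boldsymbol e_1$, where $\xi$ is a variable and $\boldsymbol e_1$ is the first unit vector. By (1), each $x_u$ remains of the form $f_u(\xi)\boldsymbol e_1$, and a step on $uv$ replaces $f_u$ by

$$
(1-\epsilon_t\lambda_u)f_u+\epsilon_t\boldsymbol V_{uv}f_v-\epsilon_tf_uf_v^2 .
$$

If $f_u$ and $f_v$ are nonconstant, then the last term has strictly larger degree than the others. By induction, $f_u$ has degree exactly $p_t(u)$ after step $t$. Some output is therefore a polynomial of degree at least $P(\omega)$, and Lemma 1 applies. □

## 4. Scan-Based Execution

We now construct a circuit that matches Theorem 1. It uses three kinds of operations: forming the affine map (1) from a given $x_v$, composing two affine maps, and applying an affine map to a vector. Each has size $O(r^3)$ and depth $O(\log(2r))$. We say that each takes one *tick*.

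### 4.1. A Simple Case

Suppose that $\omega$ visits the distinct edges $uv_1,\ldots,uv_k$ of a star. No two of these steps are interchangeable. However, each $x_{v_j}$ still has its initial value when its turn comes. The affine maps $F_1,\ldots,F_k$ that will act on $x_u$ can thus all be formed at the outset.

The standard scan [9] computes all prefixes $F_j\circ\cdots\circ F_1$. It composes adjacent pairs, recursively scans the results, and fills in the odd positions. This takes at most $2k$ compositions and $2\lfloor\log k\rfloor$ ticks. The prefixes give every intermediate value of $x_u$, after which the $x_{v_j}$ are updated simultaneously. The star thus takes $O(\log(2k))$ ticks.

A general sequence requires many dependent scans, and running them one after another can lose a logarithmic factor. To avoid the loss, a scan must do most of its work before its last inputs arrive.

### 4.2. Scans with Late Inputs

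In the next two lemmas, products are taken in an arbitrary semigroup, and a multiplication takes one tick. Times are integers and may be negative.

**Lemma 2** (after [4]). *Suppose that $g_i$ is available at time $a_i$, and that $\sum_{i=1}^k2^{a_i}\le2^b$ for an integer $b$. Then $g_1\cdots g_k$ can be computed by time $b+1$ with $k-1$ multiplications.*

*Proof.* Place intervals of lengths $2^{a_1},\ldots,2^{a_k}$ consecutively in $[0,2^b)$, and represent $g_i$ by the midpoint of its interval. Bisect $[0,2^b)$ recursively, stopping at any part that contains at most one midpoint. All other midpoints are more than $2^{a_i-1}$ away from the $i$th, so the $i$th is isolated after at most $b-a_i+1$ bisections.

Delete the empty parts and contract the nodes that have one child. The result is a multiplication tree with its leaves in the correct order. Its root is available by time $\max_i\{a_i+(b-a_i+1)\}=b+1$. □

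If late inputs are rare enough, then all prefixes can be obtained with constant delay and linear work.

**Lemma 3.** *Let $s_1,\ldots,s_k$ be nonnegative integers with $\sum_i2^{-s_i}\le2$, and suppose that $g_i$ is available at time $-5s_i$. Then all products $g_1\cdots g_j$ can be computed by time $5$ with $O(k)$ multiplications.*

*Proof.* Call $i$ *late* if $2^{s_i}<\sqrt k$. There are fewer than $2\sqrt k$ late indices, so the other indices form at most $3\sqrt k$ maximal runs. Every element of a run is available by time $-\frac52\log k$. Standard scans compute the prefixes within all runs by time $-\frac12\log k$, using at most $2k$ multiplications.

Now treat each late element and each complete run as a single *piece*. There are at most $5\sqrt k$ pieces, and their availability times $a$ satisfy

$$
\sum 2^a\le\sum_{i\text{ late}}2^{-5s_i}+3\sqrt k\cdot k^{-1/2}\le5<2^3 .
$$

Apply Lemma 2 separately to every prefix of the sequence of pieces. This takes at most $25k$ multiplications and finishes by time 4. Each remaining prefix is the product of one of these results and a prefix within a run, and so is available by time 5. □

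### 4.3. The General Case

We use the numbers in (2) to group the steps into scans. Define the *level* of the value of $x_u$ after step $t$ as $\lfloor\log p_t(u)\rfloor$. Algorithm 1 computes all values of one factor at one level by a single scan. There is no barrier between levels: each operation starts as soon as its operands are available.

**Algorithm 1** Exact SGD via Scans

```
Require: training sequence ω, initial factors, matrix entries, step sizes
  Determine the levels from (2)               /* depends only on ω */
  for h = 0, ..., ⌊log P(ω)⌋ − 1 do           /* pipelined */
    for each vertex u do                      /* in parallel */
      J ← the steps that produce a value of x_u of level h + 1
      Form the affine map (1) for each step in J
      Compute the prefix compositions of these maps using Lemma 3
      Apply each prefix to the value of x_u that precedes J
    end for
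  end for
```

**Theorem 2.** *Algorithm 1 computes the results of all $T$ steps in $7\lfloor\log P(\omega)\rfloor$ ticks, using $O(r^3T)$ arithmetic operations. Hence, for an absolute constant $C$,*

$$
\log P(\omega)\le D(\omega)\le C\log(2r)\log P(\omega).
$$

*Proof.* We show by induction that all values of level $h$ are available by time $7h$. The values of level 0 are the initial factors. Suppose that the claim holds up to level $h$, and fix a vertex $u$.

Number the steps that involve $u$ by $j=1,2,\ldots$. Let $q_j$ be the $p$-value of the partner of $u$ just before the $j$th of these steps, and set $S_j=q_1+\cdots+q_j$. By (2), the $p$-value of $u$ after this step is $1+2S_j$, so the level is $\lfloor\log S_j\rfloor+1$. The steps that produce level $h+1$ thus form the interval

$$
J=\{\,j:2^h\le S_j<2^{h+1}\,\}.
$$

Suppose that $J$ is nonempty. The value of $x_u$ that precedes $J$ has level at most $h$. For $j\in J$, we have $q_j<2^{h+1}$, so the partner's value has level $h-s_j$ for an integer $s_j\ge0$. Moreover,

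$$
\sum_{j\in J}2^{-s_j}\le2^{-h}\sum_{j\in J}q_j<2 .
$$

By the induction hypothesis, the map for step $j$ can be formed by time $7(h-s_j)+1\le(7h+1)-5s_j$. Lemma 3, with times shifted by $7h+1$, gives all prefixes by time $7h+6$. Applying them takes one more tick, which completes the induction.

Each SGD step belongs to exactly two of the sets $J$, one for each endpoint. The algorithm therefore performs $O(T)$ operations of size $O(r^3)$. The lower bound is Theorem 1. □

By the usual greedy scheduling of a circuit, $d$ shared-memory processors can evaluate it in $O(r^3T/d+\log(2r)\log P(\omega))$ arithmetic steps.

## 5. Selection Schemes

By Theorem 2, it remains to evaluate $\log P(\omega)$. We consider the three schemes of [3, Sec. 6.1], applied to the entire training set. In each case, an epoch has $N$ steps.

- *WR.* The training points are drawn independently and uniformly.
- *WOR.* The sequence is a uniformly random ordering of $Z$.
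- *SEQ.* The sequence is a fixed ordering of $Z$, which we are free to choose.

### 5.1. Random Selection

Let $\rho$ be the spectral radius of the adjacency matrix $\boldsymbol A$ of $Z$. Define the *trail radius* by

$$
\tau=\max_{\ell\ge1}\ \max_{u,v\in U}\ \#\{\text{trails of length $\ell$ from $u$ to $v$}\}^{1/\ell},
$$

where $u=v$ is allowed. Then

$$
1\le\tau\le\rho\le\min(\Delta,\sqrt N). \tag{4}
$$

Indeed, $[\boldsymbol A^\ell]_{uv}\le\rho^\ell$, and $\rho$ is at most the largest row sum of $\boldsymbol A$. Also, $\rho$ is the largest singular value of the 0/1 matrix of observed positions, whose Frobenius norm is $\sqrt N$.

**Theorem 3.** *Set $\kappa=\rho$ for WR and $\kappa=\tau$ for WOR. Let $K(\omega)$ be the length of the longest chain in an epoch. For every training set,*

$$
\frac{\kappa}{1000}\le\mathrm E[K(\omega)]\le\mathrm E[\log P(\omega)]\le3\kappa+2\log(2N).
$$

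The main difficulty is the first inequality. In an irregular graph, long walks can overlap so heavily that a direct second-moment argument fails. We instead choose the shortest length at which walks between two vertices become abundant. Minimality limits their overlap, and a long chain is obtained by shuttling between the two vertices.

*Proof.* By a *route* we mean a walk for WR and a trail for WOR. Let $M_\ell$ be the largest number of routes of length $\ell$ with given endpoints, so that $M_0=1$. In both cases,

$$
\kappa=\sup_{\ell\ge1}M_\ell^{1/\ell}.
$$

For WOR this is the definition. For WR it follows from $M_\ell\le\rho^\ell$ and $M_{2\ell}\ge\operatorname{tr}(\boldsymbol A^{2\ell})/|U|\ge\rho^{2\ell}/|U|$.

*Upper bounds.* Every chain follows a route. The expected number of chains along a given route of length $k$ is $\binom NkN^{-k}\le1/k!$ for WR, and $1/k!$ for WOR. By (3),

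$$
\mathrm E[P(\omega)]\le|U|^2\sum_{k\ge0}\frac{(2\kappa)^k}{k!}\le(2N)^2e^{2\kappa}.
$$

Jensen's inequality gives the last bound of the theorem. The middle bound holds because $P\ge2^K$ by (3).

*Choice of routes.* Since $K\ge1$, we may assume that $\kappa\ge1000$. Set

$$
\alpha=\kappa/2,\qquad a_g=\frac{\alpha^g}{(g+1)^2}.
$$

Since $\alpha<\kappa$, there is a least $\ell$ with $M_\ell>a_\ell$. We have $\ell\ge1$ because $M_0=a_0$. Fix vertices $u,v$ that are joined by $M_\ell$ routes of length $\ell$, and let $\Gamma$ be the set of these routes. Write $\gamma_i$ for the $i$th edge of $\gamma\in\Gamma$.

*Time slots.* Set $\beta=\lceil128N/\kappa\rceil/N$ and $Q=\lfloor1/\beta\rfloor$. Since $N\ge\kappa$, we have $128/\kappa\le\beta\le129/\kappa$. Hence $\alpha\beta\ge64$ and $Q\ge\kappa/150$.

For WR, form $Q$ consecutive *slots* of $\beta N$ steps each. For WOR, generate the ordering by giving the edges independent uniform times in $[0,1]$, and let the slots be $Q$ consecutive intervals of length $\beta$.

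We claim that, for any distinct slots $\sigma_1,\ldots,\sigma_k$ with $k\le\ell$, listed in any order,

$$
\Pr[\text{some $\gamma\in\Gamma$ has $\gamma_i$ occurring in $\sigma_i$ for all $i\le k$}]\ge3/4. \tag{5}
$$

Let $X_i(z)$ be the number of occurrences of $z$ in $\sigma_i$. Set $Y_\gamma=\prod_{i\le k}X_i(\gamma_i)$ and $Y=\sum_{\gamma\in\Gamma}Y_\gamma$. Then

$$
\mathrm E[Y_\gamma]=\beta^k,\qquad
\mathrm E[Y_\gamma Y_{\gamma'}]\le\beta^{2k}\prod_{i\le k}\bigl(1+\beta^{-1}I[\gamma_i=\gamma'_i]\bigr).
$$

For WR, this holds because the slots are independent and $\mathrm E[X_i(z)X_i(z')]\le\beta^2+\beta I[z=z']$. For WOR, the edges of a route are distinct. The product $Y_\gamma Y_{\gamma'}$ vanishes if it requires an edge to lie in two slots. Otherwise its mean is $\beta^{2k-j}$, where $j$ is the number of positions $i\le k$ at which the routes agree.

Expanding the product gives

$$
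\frac{\mathrm E[Y^2]}{\mathrm E[Y]^2}\le\sum_{S\subseteq\{1,\ldots,k\}}\beta^{-|S|}\Pr[\gamma_i=\gamma'_i\text{ for all }i\in S], \tag{6}
$$

where $\gamma$ and $\gamma'$ are now independent and uniform on $\Gamma$.

Fix $\gamma$ and a set $S$ of size $j\ge1$. Both routes start at $u$ and the graph is bipartite, so an edge that they use at the same position is traversed in the same direction. If $\gamma'$ agrees with $\gamma$ on $S$, then the rest of $\gamma'$ therefore consists of $j+1$ routes with prescribed endpoints. Their lengths $g_0,\ldots,g_j$ determine $S$, are less than $\ell$, and satisfy $\sum_i(g_i+1)=\ell+1$. By the minimality of $\ell$, the probability in (6) is at most

$$
\frac{a_{g_0}\cdots a_{g_j}}{a_\ell}=\alpha^{-j}\,\frac{(\ell+1)^2}{\prod_i(g_i+1)^2}.
$$

The largest $g_i+1$ is at least $(\ell+1)/(j+1)$. Sum over its index and over the other $j$ lengths, using $\sum_{g\ge0}(g+1)^{-2}<2$. The sets of size $j$ then contribute at most

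$$
(j+1)^3\,2^j(\alpha\beta)^{-j}\le16^j64^{-j}=4^{-j}
$$

to (6). The right side of (6) is thus at most $4/3$, and (5) follows from $\Pr[Y>0]\ge\mathrm E[Y]^2/\mathrm E[Y^2]$.

*Concatenation.* If $2\ell>Q$, apply (5) to the first $\min(\ell,Q)$ slots in increasing order. This gives $\mathrm E[K]\ge3Q/8$.

Otherwise, form $\lfloor Q/(2\ell)\rfloor\ge Q/(4\ell)$ disjoint groups of $2\ell$ consecutive slots. Within each group, apply (5) to the first $\ell$ slots in increasing order and to the last $\ell$ slots in decreasing order. With probability at least $1/2$, both events occur. The group then contains a chain of length $2\ell$ that goes from $u$ to $v$ and back. The chains of all successful groups can be concatenated, so $\mathrm E[K]\ge Q/4$ by linearity of expectation. In either case, $\mathrm E[K]\ge\kappa/600$. □

Combining Theorems 2 and 3 with (4) gives a bound that does not depend on the pattern.

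**Corollary 1.** *For every training set, an epoch of WR or WOR can be executed exactly with $O(r^3N)$ operations and expected depth $O(\sqrt N\log(2r))$.*

The step-size heuristic of [3] evaluates the total loss after every epoch. This takes $O(\log N+\log(2r))$ additional depth. The loss also depends on all $N$ matrix entries, so any circuit for it has depth at least $\log N$. For fixed rank, an epoch followed by a loss evaluation therefore has optimal expected depth $\Theta(\rho+\log N)$ under WR and $\Theta(\tau+\log N)$ under WOR.

### 5.2. The Best Sequential Order

For $a,b>0$, set

$$
\phi(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},
$$

and set $\phi(a,b)=0$ if $ab=0$. This is the binary entropy, extended to a function that is homogeneous of degree one. It also appears in the theory of graph capacities [2]. Gibbs' inequality states that

$$
\phi(a,b)\le a\log(1+q)+b\log(1+1/q)\qquad\text{for all }q>0. \tag{7}
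$$

**Definition 2.** *The entropy density of $Z$ is*

$$
\eta=\max\Bigl\{\,\sum_{uv\in Z}\phi(y_u,y_v)\ :\ y\ge0,\ \sum_{u\in U}y_u=1\Bigr\}.
$$

For comparison, replacing $\phi(a,b)$ by $a+b$ in this definition gives $\Delta$, and replacing it by $2\sqrt{ab}$ gives $\rho$. As with $\rho$, there is a Perron-type vector.

**Lemma 4.** *There are positive numbers $y_u$ such that $\sum_{v:uv\in Z}\log(1+y_v/y_u)\le\eta$ for every $u$.*

*Proof.* Treat each connected component separately. Let $y$ be a maximizer for the component, with value $\eta'\le\eta$.

If $y$ is not positive, then some edge $uv$ has $y_u=0<y_v$. Raising $y_u$ to $\delta$ increases the objective by at least $\delta\log(1+y_v/\delta)$, which exceeds $\delta\eta'$ for small $\delta$. Dividing the new vector by $1+\delta$ then contradicts maximality.

The maximizer is therefore positive, and all partial derivatives of the objective are equal there. By Euler's identity, their common value is $\eta'$. The derivative with respect to $y_u$ is the sum in the lemma. □

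**Theorem 4.** *For every training set, the minimum over all orderings of $Z$ satisfies*

$$
\eta\le\min_\omega\log P(\omega)\le13\eta .
$$

*The upper bound holds for an ordering that consists of at most $3\eta$ consecutive strata, each of which is a union of vertex-disjoint stars.*

*Proof. Lower bound.* Let $y$ attain the maximum in Definition 2, and set $\Phi_t=\sum_uy_u\log p_t(u)$. Suppose that $z_t=uv$, and let $q=p_{t-1}(v)/p_{t-1}(u)$. By (2) and (7),

$$
\Phi_t-\Phi_{t-1}=y_u\log(1+2q)+y_v\log(1+2/q)\ge\phi(y_u,y_v).
$$

Since $\Phi_0=0$, summing over the epoch gives $\log P(\omega)\ge\Phi_N\ge\eta$.

*Lengths and weights.* For the upper bound, take $y$ from Lemma 4 and list the vertices in nonincreasing order of $y_u$. Call the earlier endpoint of an edge its *hub* and the later endpoint its *leaf*. For an edge $z$ with hub $u$ and leaf $v$, set

$$
b_z=y_u/y_v\ge1,\qquad\ell_z=\lfloor\log(1+b_z)\rfloor\ge1,\qquad c_z=2^{1-\ell_z}\le1 .
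$$

We call $\ell_z$ the *length* and $c_z$ the *weight* of $z$. Note that

$$
c_z\le\frac4{1+b_z}\le4\ln(1+1/b_z)\le3\log(1+1/b_z).
$$

Lemma 4 thus implies that every vertex $w$ satisfies

$$
\sum_{z\text{ with leaf }w}\ell_z+\frac13\sum_{z\text{ with hub }w}c_z\le\eta . \tag{8}
$$

*Choice of strata.* We assign each edge $z$ to a stratum $s_z\ge\ell_z$, and call $I_z=\{s_z-\ell_z+1,\ldots,s_z\}$ its *window*. The assignment will have two properties.

(i) No other edge at the leaf of $z$ is assigned to a stratum in $I_z$.

(ii) In each stratum, the edges with a given hub have total weight at most 4.

Go through the vertices in the listed order. At vertex $v$, assign the edges with leaf $v$ in nonincreasing order of length. For such an edge $z=uv$, choose the least $s_z\ge\ell_z$ such that

(a) $I_z$ is disjoint from the windows of the previously assigned edges with leaf $v$;

(b) $s_z$ is not in the window of any edge with leaf $u$; and

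(c) the edges with hub $u$ that are already in stratum $s_z$ have total weight at most 3.

The windows in (b) are already fixed because $u$ precedes $v$. Conditions (a) and (b) ensure (i), and condition (c) ensures (ii). By (i), each stratum is a union of disjoint stars.

We now count the excluded values of $s_z$. A previously assigned edge $z'$ with leaf $v$ excludes at most $\ell_z+\ell_{z'}-1\le2\ell_{z'}$ values through (a). The requirement $s_z\ge\ell_z$ excludes $\ell_z-1$ positive integers. By (8) at $v$, these exclusions total at most $2\eta-1$. By (8) at $u$, conditions (b) and (c) together exclude at most $\eta$ values. Hence $s_z\le3\eta$.

*Growth of $P$.* Let $\omega$ list the strata in increasing order, with any order inside a stratum. We show by induction that all $p$-values are at most $19^s$ after stratum $s$. This is true for $s=0$.

Let $z$ be in stratum $s$. By (i), its leaf has not been touched since the end of stratum $s-\ell_z\ge0$. When $z$ is processed, the $p$-value of the leaf is thus at most

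$$
19^{s-\ell_z}\le c_z19^{s-1}.
$$

A hub in stratum $s$ is not also a leaf in that stratum, again by (i). By (ii), its $p$-value stays at most $(1+2\cdot4)19^{s-1}=9\cdot19^{s-1}$ throughout the stratum. Each leaf therefore ends with a value of at most $(1+2\cdot9)19^{s-1}=19^s$. We conclude that $\log P(\omega)\le3\eta\log19\le13\eta$. □

The potential $\Phi_t$ increases by at least $\eta$ in every pass through $Z$. Thus $k$ such passes require depth at least $k\eta$, even if they use different orders and are computed by a single circuit.

### 5.3. Examples

**Sparse patterns.** Suppose that $Z$ is partitioned into $a$ rooted forests. Each vertex has at most $a$ parents and at most $\Delta$ children. Apply (7) to every edge with $q=\Delta/a$, taking the child as the first argument. This gives

$$
\eta\le a\log(1+\Delta/a)+\Delta\log(1+a/\Delta)\le a\log\bigl(e(1+\Delta/a)\bigr). \tag{9}
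$$

The least possible $a$ is the *arboricity*. By [11], it equals the maximum of $\lceil N_S/(|S|-1)\rceil$ over vertex sets with $|S|\ge2$, where $N_S$ counts the edges inside $S$. Taking $y$ uniform on $S$ gives $\eta\ge2N_S/|S|\ge N_S/(|S|-1)$. Hence $\eta\ge\max(1,a-1)\ge a/2$ when $a$ is the arboricity. In particular, patterns of bounded arboricity admit epochs of depth $O(\log(2\Delta))$ at fixed rank.

**Dense patterns.** For a fully observed $m\times n$ matrix with $2\le m\le n$, we have $\rho=\sqrt{mn}$. From a given row, there are at least

$$
(m-1)!\,\frac{n!}{(n-m)!}\ge\Bigl(\frac m{2e}\Bigr)^m\Bigl(\frac ne\Bigr)^m
$$

closed trails of length $2m$, so that $\tau\ge\sqrt{mn}/4$. Putting $y=1/(2m)$ on the rows and $y=1/(2n)$ on the columns gives $\eta\ge(m/2)\log(1+n/m)$. Inequality (9) with $a=m$ matches this bound up to a constant factor.

**A single row.** Here $\rho=\sqrt n$ and $\tau=1$, and (2) gives $P=4n-1$ for every ordering. Sampling with replacement thus makes an epoch exponentially deeper than sampling without replacement. This completes the verification of Table 1.

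## 6. Other Loss Functions

DSGD applies to a wide range of losses, whereas Algorithm 1 relies on the form of (1). We now show that this reliance is unavoidable.

Replace the squared error at $z=uv$ by a fixed function $f_z(x_u^{\mathrm T}x_v)$ such that $g_z=f_z'/2$ is rational. The update becomes

$$
x_u\leftarrow(1-\epsilon_t\lambda_u)x_u-\epsilon_tg_z(x_u^{\mathrm T}x_v)\,x_v .
$$

Define $D(\omega)$ as before, with the initial factors and step sizes as inputs. Examples include higher even powers of the error, the Cauchy loss, and the loss $L_{\text{KL}}$ of [3].

**Theorem 5.** *Suppose that no $g_z$ is a polynomial of degree at most one. If $\omega$ contains $k$ distinct training points from one row or column, then $D(\omega)\ge k$. In particular, every ordering of $Z$ has depth at least $\Delta$.*

*Proof.* Let $u$ be the row or column. Choose $c>0$ such that $c^2$ is not a pole of any $g_z$. Initialize $x_u$ to $\xi\boldsymbol e_1$ and all other factors to $c\boldsymbol e_1$. Use step size $\epsilon>0$ at the first occurrence of each of the $k$ points, and step size zero elsewhere.

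If $\epsilon$ is small and $\xi$ is near $c$, then SGD encounters no pole. The reduced denominators of its outputs are therefore nonzero at these inputs. The substitution thus yields rational functions of $\xi$, and it does not increase their degrees.

Each partner of $u$ has its initial value when it is used. The final first coordinate of $x_u$ is hence a composition of $k$ maps of the form

$$
\psi_z(\xi)=\xi-\epsilon\bigl(\lambda_u\xi+c\,g_z(c\xi)\bigr).
$$

If $g_z$ is a polynomial, then $\psi_z$ has degree at least two by assumption. Otherwise $\psi_z$ has a finite complex pole. For all but at most one $\epsilon$, it also has a pole at infinity, so again its degree is at least two. Choose $\epsilon$ to avoid the exceptional values. Degrees of univariate rational functions multiply under composition, so the output has degree at least $2^k$. The result follows from Lemma 1. □

For fixed rank and functions $g_z$ of bounded degree, interchangeability attains this bound up to a constant factor. Indeed, König's edge-coloring theorem partitions $Z$ into $\Delta$ matchings, and the steps within a matching are pairwise interchangeable.

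## 7. Conclusions

For squared loss and fixed rank, the optimal depth of exact SGD is $\Theta(\log P(\omega))$ on every training sequence, and it can be attained with linear work. The size of the busiest row or column, which limits conflict-free methods, is replaced by the spectral radius, the trail radius, or the entropy density, depending on the selection scheme. For other losses with rational derivative, the original limit is inherent.

These results concern exact arithmetic and SGD without projection. The lower bounds do not apply to approximate simulation. The upper bound does not account for communication or schedule construction, and we have not measured wall-clock performance. The order of Theorem 4 minimizes depth and need not minimize the number of epochs to convergence, whereas Corollary 1 leaves the usual random process unchanged. It remains open whether the factor $r^2$ in work, relative to sequential SGD, and the factor $\log(2r)$ in depth can be reduced.
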